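# A Müntz–Szász theorem for Liapunov–Krasovskiĭ LMIs with exponential kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Nguang test stability and dissipativity of linear systems with one delay channel by linear matrix inequalities (LMIs) built from any finite family of exponential polynomials whose span is closed under differentiation. We determine which increasing families make their analysis conditions necessary. Every stable, strictly dissipative system with kernels in the span is eventually certified if and only if the span is dense in the Sobolev space $H^1$. Equivalently, the family must be redundant in $L^2$. Thus the Fourier basis, and every other Riesz basis of exponentials, misses an open set of stable planar systems at all orders, and one additional function repairs it. For systems with a single discrete delay and bounded coefficients, we also estimate the worst-case conservatism of each finite family containing the constants. It is the square of an $H^1$ approximation error, up to a logarithm and an arbitrarily small change of frequency band.

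## 1. Introduction

Stability of linear delay systems is characterized by quadratic Liapunov–Krasovskiĭ functionals [7]. A computable test confines the kernels of the functional to a finite-dimensional space and bounds the remaining integral by Bessel's inequality. Legendre polynomials lead in this way to the hierarchies of [11, 12]. Feng and Nguang [6] observed that the space only has to be closed under differentiation, so exponential and trigonometric functions may also be used. In their oscillatory example, 12 decision variables do the work for which polynomials need 302.

The converse results known to us concern polynomials. Peet and Bliman [8] proved that polynomial functionals are not conservative. Closest to our work, Bajodek, Seuret and Gouaisbaut [3] proved that the Legendre hierarchy certifies every stable system with one discrete delay, and estimated the required order. The recent dissipativity conditions in [5] are sufficient ones. Exact tests based on the delay Liapunov matrix, including the exponential test functions of [1], evaluate a known functional and do not search a prescribed space of kernels.

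In this paper we ask which choices of exponents make the hierarchy of [6] exact. The natural guess is completeness in $L^2$, since this is precisely when the integral inequality becomes an equality in the limit. A tighter inequality can be useless if the functional is not enlarged to match it [15], but here the two always match. Nevertheless, the guess is wrong.

Theorem 1 shows that exactness is equivalent to density in $H^1$, for arbitrary complex exponents and multiplicities, with distributed kernels and dissipativity included. It is also equivalent to the divergence of a diagonal entry of the inverse Gram matrix in the LMIs. Theorem 2 is a two-sided quantitative version for systems with one discrete delay and bounded coefficients. It holds uniformly over all spaces of this type that contain the constants.

Several tools are borrowed. Reading a delay LMI as a robustness test goes back at least to [16], and periodic test signals are used to refute a low-order condition in an example of [5]. We also use the Kalman–Yakubovich–Popov lemma [9], the required supply of [13], and classical facts on exponential systems [10, 14]. The main new step converts a functional on $H^1$ that annihilates the family into a stable system that the family cannot certify.

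Section 2 states the problem and the lemmas. Section 3 contains the theorems, Section 4 applies them to concrete families, and Section 5 concludes.

**Notation:** $j^2=-1$ and $e_\lambda(\tau)=e^{\lambda\tau}$. The complex spaces $L^2$ and $H^1$, and integrals without limits, refer to $[-1,0]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ or operator norm, with $\|\varphi\|_{H^1}^2=\|\varphi\|^2+\|\varphi'\|^2$. Also, $\mathcal D_\omega\varphi=\varphi'+j\omega\varphi$ and $\mathbf{Sy}(X)=X+X^\top$. Real quadratic forms are extended to complex vectors as Hermitian forms. Stable means exponentially stable.

## 2. Preliminaries and Problem Formulation

Rescaling time preserves feasibility of the conditions below, so we take the delay to be 1. Consider the real system

$$
\begin{aligned}
\dot x(t)&=A_1x(t)+A_2x(t-1)+\int\widetilde A_3(\tau)x(t+\tau)\,d\tau+Bw(t),\\
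z(t)&=C_1x(t)+C_2x(t-1)+\int\widetilde C_3(\tau)x(t+\tau)\,d\tau+Dw(t),
\end{aligned}\tag{1}
$$

with $x(t)\in\mathbb R^n$ and the supply rate

$$
\mathsf s(z,w)=-\begin{bmatrix}z\\w\end{bmatrix}^{*}\begin{bmatrix}J_{11}&J_{12}\\J_{12}^\top&J_{22}\end{bmatrix}\begin{bmatrix}z\\w\end{bmatrix},\qquad J_{11}\succeq0.\tag{2}
$$

Pure stability analysis is the case in which $w$, $z$ and $\mathsf s$ are absent. Put $\Delta(s)=sI-A_1-A_2e^{-s}-\int\widetilde A_3e_s$, and let $\mathcal G(s)$ be the transfer matrix from $w$ to $z$.

A space $V\ne\{0\}$ of smooth functions is *admissible* if it is finite-dimensional and closed under differentiation and conjugation. It is spanned by functions $\tau^ke_\lambda$ with $0\le k<\rho_\lambda$. We call $\lambda$ an *exponent* of multiplicity $\rho_\lambda$. The corresponding real functions $\tau^ke^{a\tau}$, $\tau^ke^{a\tau}\cos b\tau$ and $\tau^ke^{a\tau}\sin b\tau$, with $b>0$, are the *generators* of $V$.

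Stack the generators in a vector $\boldsymbol m$, so that $\boldsymbol m'=\mathsf M\boldsymbol m$. Let $M=\boldsymbol m\otimes I_n$ and $\mathsf F=(\int\boldsymbol m\boldsymbol m^\top)^{-1}$. Let $\Pi$ be the $L^2$-orthogonal projection onto $V$, applied componentwise to vectors.

**Assumption 1.** The entries of $\widetilde A_3$ and $\widetilde C_3$ belong to $V$, so that $\widetilde A_3=A_3M$ and $\widetilde C_3=C_3M$.

With $\xi=\int M\phi$ and $\eta=\mathbf{col}(\phi(0),\xi)$, the functional and the integral inequality of [6] are

$$
\eta^\top\mathbf P\eta+\int\phi^\top[S+(\tau+1)U]\phi,\qquad\quad \int\phi^\top U\phi\ge\xi^\top(\mathsf F\otimes U)\xi\quad(U\succeq0).\tag{3}
$$

For $\chi=\mathbf{col}(x_0,x_1,\xi,w)$, write $\eta=\mathbf{col}(x_0,\xi)$ and

$$
\mathbf A\chi=\begin{bmatrix}A_1x_0+A_2x_1+A_3\xi+Bw\\ M(0)x_0-M(-1)x_1-(\mathsf M\otimes I_n)\xi\end{bmatrix},\qquad z=C_1x_0+C_2x_1+C_3\xi+Dw .
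$$

Along solutions, with $x_0=x(t)$, $x_1=x(t-1)$ and $\xi=\int Mx(t+\cdot)$, we have $\dot\eta=\mathbf A\chi$ almost everywhere. This remains true when $x(0)$ and a square-integrable history are prescribed independently.

The analysis conditions (49) and (32) of [6] ask for real symmetric $\mathbf P,S,U$ such that

$$
\mathbf P+\big(\mathsf O_n\oplus(\mathsf F\otimes S)\big)\succ0,\qquad S\succ0,\qquad U\succ0,\tag{4}
$$

$$
2\operatorname{Re}\eta^*\mathbf P\mathbf A\chi+x_0^*(S+U)x_0-x_1^*Sx_1-\xi^*(\mathsf F\otimes U)\xi-\mathsf s(z,w)<0\quad\forall\chi\ne0.\tag{5}
$$

We say that $V$ *certifies* (1) if these are feasible. In that case (1) is stable [6]. Evaluating (5) on harmonic responses and using (3) also gives *strict dissipativity*:

$$
\exists\beta>0:\qquad \mathsf s(\mathcal G(j\omega)w,w)\ge\beta|w|^2\quad\text{for all real }\omega\text{ and complex }w.\tag{6}
$$

**Definition 1.** A *hierarchy* is a sequence $V_1\subseteq V_2\subseteq\cdots$ of admissible spaces, with union $V_\infty$. It is *exact* if every stable system (1) that satisfies (6) and has kernel entries in $V_\infty$ is certified by $V_N$ for all large $N$.

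We identify $\xi$ with the unique $f\in V^n$ such that $\xi=\int Mf$. Then $\xi^*(\mathsf F\otimes U)\xi=\int f^*Uf$ and $A_3\xi=\int\widetilde A_3f$. The equation $\mathbf A\chi=j\omega\eta$ becomes

$$
j\omega x_0=A_1x_0+A_2x_1+\int\widetilde A_3f+Bw,\tag{7}
$$

$$
\int(\mathcal D_\omega v)f=v(0)x_0-v(-1)x_1\qquad\forall v\in V.\tag{8}
$$

The true history $f=e_{j\omega}x_0$, with $x_1=e^{-j\omega}x_0$, satisfies (8) for all $v\in H^1$. No other pair $(f,x_1)$ with square-integrable $f$ does so, because $v\mapsto(\mathcal D_\omega v,v(-1))$ maps $H^1$ onto $L^2\times\mathbb C$.

The first two lemmas are known in substance.

**Lemma 1** (Kalman–Yakubovich–Popov). *Let $\Theta$ be a real quadratic form. Suppose that $\Theta(\chi)<0$ for every complex $\chi\neq0$ with either $\eta=0$ or $\mathbf A\chi=j\omega\eta$ for some real $\omega$. Then some real symmetric $\mathbf P$ makes $2\operatorname{Re}\eta^*\mathbf P\mathbf A\chi+\Theta(\chi)$ negative definite.*

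*Proof.* We recall the argument of [9], since it needs no assumption on $\mathbf A$. Write $\eta=\mathbf T\chi$. If no $\mathbf P$ exists, separation gives a real matrix $Y\ne0$ with $\operatorname{tr}(Y^\top\Theta Y)\ge0$ and $\mathbf{Sy}(\mathbf AYY^\top\mathbf T^\top)=0$. Hence $(\mathbf T-\mathbf A)Y=(\mathbf T+\mathbf A)YO$ for an orthogonal $O$. Let $o_i$ be an orthonormal eigenbasis of $O$. Each $\chi_i=Yo_i$ satisfies one of the two equations in the hypothesis, and not all $\chi_i$ vanish. This contradicts $\sum_i\Theta(\chi_i)=\operatorname{tr}(Y^\top\Theta Y)\ge0$. ∎

A family is *minimal* if none of its members lies in the $L^2$-closed span of the others.

**Lemma 2.** *For any hierarchy, $V_\infty$ is dense in $H^1$ if and only if its generators are not minimal.*

*Proof.* See Appendix A. ∎

The next three lemmas produce systems that cannot be certified. They concern

$$
\dot x(t)=A_1x(t)+A_2x(t-1).\tag{9}
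$$

Let $\mathcal Z_V(\omega)$ be the set of $\mu\in\mathbb C$ with $|\mu|\le1$ for which some scalar $f\in L^2$ satisfies

$$
\|f\|\le1,\qquad\int(\mathcal D_\omega v)f=v(0)-\mu v(-1)\quad\forall v\in V.\tag{10}
$$

The LMIs cannot distinguish these numbers from $e^{-j\omega}$, in the following sense.

**Lemma 3.** *If $\det(j\omega I-A_1-\mu A_2)=0$ for some real $\omega$ and some $\mu\in\mathcal Z_V(\omega)$, then condition (5) for (9) has no solution with $S,U\succeq0$.*

*Proof.* Take a null vector $x_0\neq0$, and set $x_1=\mu x_0$ and $\xi=\int Mfx_0$. Then $\mathbf A\chi=j\omega\eta$, so the term containing $\mathbf P$ vanishes. The left side of (5) equals
$$(1-|\mu|^2)x_0^*Sx_0+(1-\|\Pi f\|^2)x_0^*Ux_0\ge0.\qquad∎$$

For a bounded linear functional $\nu$ on $H^1$, define the entire function

$$
g_\nu(\omega)=\nu\big(e^{-j\omega(\tau+1)}\big).
$$

Since polynomials are dense in $H^1$, we have $g_\nu\equiv0$ only if $\nu=0$.

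**Lemma 4.** *Let $\|\nu\|\le1$, and let $\omega$ be real with $p:=\frac12\frac{d}{d\omega}|g_\nu(\omega)|^2\ne0$. There are $\zeta\in\mathbb C$ with*

$$
|\zeta|=\frac{|p|}{2(2+|\omega|)^2},\qquad |1-\zeta|<1,
$$

*and a neighbourhood of $e^{-j\omega}(1-\zeta)$ that lies in $\mathcal Z_V(\omega)$ for every admissible $V\subseteq\ker\nu$.*

*Proof.* Put $\kappa=2+|\omega|$, $a=g_\nu(\omega)$ and $b=jg_\nu'(\omega)$. Every $\varphi\in H^1$ satisfies

$$
\varphi(\tau)=\varphi(-1)e^{-j\omega(\tau+1)}+\int_{-1}^\tau e^{-j\omega(\tau-\theta)}(\mathcal D_\omega\varphi)(\theta)\,d\theta .
$$

The integral operator has norm at most $\kappa$ from $L^2$ to $H^1$. Hence there is $\psi\in L^2$ with $\|\psi\|\le\kappa$ and

$$
\nu(\varphi)=a\varphi(-1)+\int(\mathcal D_\omega\varphi)\psi .
$$

Choosing $\varphi=(\tau+1)e^{-j\omega(\tau+1)}$ gives $b=\int e^{-j\omega(\tau+1)}\psi$. Thus $|b|\le\kappa$, and clearly $|a|\le\kappa$.

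For $t\in\mathbb C$, put

$$
f=e_{j\omega}-te^{-j\omega}\psi,\qquad\mu=e^{-j\omega}(1-ta).
$$

The equation in (10) then holds for all $v\in\ker\nu$. Moreover,

$$
|\mu|^2=1-2\operatorname{Re}(ta)+|t|^2|a|^2,\qquad\|f\|^2=1-2\operatorname{Re}(tb)+|t|^2\|\psi\|^2.\tag{11}
$$

Since $\operatorname{Im}(\bar ab)=p\neq0$, the angle $\theta$ between $a$ and $b$ lies in $(0,\pi)$, and $|p|=|a||b|\sin\theta$. Choose $t$ of modulus $|p|/(2\kappa^2|a|)$ so that $ta$ and $tb$ have arguments $\pm\theta/2$. From $2\cos(\theta/2)\ge\sin\theta$ we obtain

$$
2\operatorname{Re}(ta)\ge\frac{|t||p|}{|b|}\ge2|t|^2|a|^2,\qquad
2\operatorname{Re}(tb)\ge\frac{|t||p|}{|a|}=2|t|^2\kappa^2 .
$$

Both quantities in (11) are therefore strictly less than 1, and remain so for nearby $t$. As $a\ne0$, the corresponding values of $\mu$ fill a neighbourhood. Take $\zeta=ta$. ∎

For a stable system (9), let

$$
E=\frac1{2\pi}\int_{\mathbb R}\|\Delta(j\omega)^{-1}\|_{\mathrm F}^2\,d\omega,\tag{12}
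$$

with the Frobenius norm. This is the trace at zero of the delay Liapunov matrix with weight $I$ [7].

**Lemma 5.** *Let $\omega\in\mathbb R$, $\zeta\ne0$, $|1-\zeta|\le1$ and $0<\alpha\le\frac12$. There is a stable system (9) with $n=2$ and $A_2$ invertible such that*

$$
\det\big(j\omega I-A_1-e^{-j\omega}(1-\zeta)A_2\big)=0,\qquad\|A_1\|+\|A_2\|\le|\omega|+2\alpha,\qquad E\le\frac4{\alpha|\zeta|}.
$$

*Proof.* Put $\gamma=\alpha\bar\zeta/|\zeta|$, $a_1=j\omega+\gamma(1-\zeta)$ and $a_2=-\gamma e^{j\omega}$. Let $A_i$ be the real matrix of multiplication by $a_i$ on $\mathbb C\cong\mathbb R^2$. One unitary transformation takes both matrices to $a_i\oplus\bar a_i$. This gives the determinant identity and the norm bound.

The first diagonal entry of the transformed matrix $\Delta(s+j\omega)$ is

$$
\delta(s)=s+\alpha|\zeta|-\gamma(1-e^{-s}).
$$

For $\operatorname{Re}s\ge0$ we have $|1-e^{-s}|\le|s|\le\big|s+\alpha|\zeta|\big|$, so $|\delta(s)|\ge\frac12\big|s+\alpha|\zeta|\big|>0$. The second scalar equation is the conjugate of the first. Hence the system is stable, and each diagonal entry contributes at most $2/(\alpha|\zeta|)$ to (12). ∎

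## 3. Main Results on Exactness

List the generators of a hierarchy as $m_1,m_2,\dots$, so that each $V_N$ is spanned by an initial segment. Let $\mathsf F_N$ be the inverse Gram matrix of that segment.

**Theorem 1.** *For every hierarchy, the following are equivalent.*

- *(a) The hierarchy is exact.*
- *(b) Every stable system (9) with $n=2$ is certified by some $V_N$.*
- *(c) $V_\infty$ is dense in $H^1$.*
- *(d) The generators are not minimal in $L^2$.*
- *(e) For some $i$, $(\mathsf F_N)_{ii}\to\infty$ as $N\to\infty$.*

*If these conditions fail, there is a nonempty open set of pairs $(A_1,A_2)$ of $2\times2$ matrices for which (9) is stable and is certified by no $V_N$.*

*Proof.* Lemma 2 gives (c)⇔(d). The number $(\mathsf F_N)_{ii}^{-1/2}$ is the distance from $m_i$ to the span of the other generators of $V_N$, which gives (d)⇔(e). The implication (a)⇒(b) is immediate. Part 1 proves (c)⇒(a). Part 2 constructs the open set when (c) fails, and thereby proves (b)⇒(c).

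*Part 1.* Assume (c), and take a system as in Definition 1. By stability, we can choose $\sigma>0$ with

$$
\beta':=\beta-\sigma\sup_\omega\|\Delta(j\omega)^{-1}B\|^2>0 .
$$

Letting $\omega\to\infty$ in (6) gives $\mathsf s(Dw,w)\ge\beta|w|^2$. Hence there is $\kappa>0$ with

$$
\kappa|x_1|^2+\mathsf s(C_2x_1+Dw,w)>0\qquad\forall(x_1,w)\ne0.\tag{13}
$$

For pure stability, take $\sigma=\kappa=1$. Define

$$
\Theta(\chi)=\kappa(|x_0|^2-|x_1|^2)+\sigma(2|x_0|^2-\|f\|^2)-\mathsf s(z,w).
$$

We claim that $\Theta$ satisfies the hypothesis of Lemma 1 for all large $N$. The case $\eta=0$ is (13). If the claim fails, then for infinitely many $N$ there is a solution of (7)–(8), with $V=V_N$ and $\omega=\omega_N$, such that

$$
\Theta\ge0,\qquad|x_0|^2+|x_1|^2+\|f_N\|^2+|w|^2=1 .
$$

Pass to a subsequence along which $x_0,x_1,w$ converge, $f_N\to f$ weakly, $\|f_N\|\to\varrho\ge\|f\|$, and $\omega_N\to\omega\in[-\infty,\infty]$. We use the same letters for the limits.

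Suppose that $\omega$ is finite. The limits satisfy (7). They satisfy (8) for all $v\in V_\infty$, and hence, by (c), for all $v\in H^1$. Therefore

$$
f=e_{j\omega}x_0,\qquad x_1=e^{-j\omega}x_0,\qquad x_0=\Delta(j\omega)^{-1}Bw,\qquad z=\mathcal G(j\omega)w .
$$

In particular $\varrho\ge|x_0|$, and

$$
0\le\lim\Theta\le-\sigma(\varrho^2-|x_0|^2)-\beta'|w|^2 .
$$

Thus $w=0$, then $x_0=x_1=0$, and then $\varrho=0$. This contradicts the normalization.

Suppose that $\omega$ is infinite. Dividing (7) and (8) by $\omega_N$ gives $x_0=0$ and $\int vf=0$ for all $v\in V_\infty$. Hence

$$
0\le\lim\Theta=-\kappa|x_1|^2-\mathsf s(C_2x_1+Dw,w)-\sigma\varrho^2 .
$$

By (13), this again contradicts the normalization. The claim follows.

For large $N$, let $\mathbf P$ be given by Lemma 1, and set $S=(\kappa+\sigma)I$ and $U=\sigma I$. Then (5) holds, since its left side is $2\operatorname{Re}\eta^*\mathbf P\mathbf A\chi+\Theta(\chi)-\sigma|x_1|^2$.

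To obtain (4), we integrate along stable solutions, as in [3, 7]. Consider the solution with $w=0$, real initial value $x_0$ and real history $f\in V_N^n$. By (3) and $\mathsf s(z,0)\le0$, the function

$$
\eta(t)^\top\mathbf P\eta(t)+\int[\kappa+\sigma(\tau+1)]\,|x(t+\tau)|^2d\tau
$$

is nonincreasing. It tends to zero, so its initial value is nonnegative. Hence $\eta^\top\mathbf P\eta+(\kappa+\sigma)\|f\|^2\ge0$ for all $\eta$. Adding a small positive multiple of $I$ to $\mathbf P$ gives (4) and preserves (5).

*Part 2.* Suppose that (c) fails. Choose $\nu$ of norm one that vanishes on $V_\infty$, and write $g=g_\nu$. For any exponent $\lambda$ we have $g(j\lambda)=0$. If $|g|$ were constant on $\mathbb R$, the entire function $g(\omega)\overline{g(\bar\omega)}$ would be constant and would have a zero. This would force $g\equiv0$, which is impossible.

Hence Lemma 4 applies at some real $\omega$. It gives $\zeta\ne0$ and an open set $\mathcal Z\ni e^{-j\omega}(1-\zeta)$ contained in every $\mathcal Z_{V_N}(\omega)$. By Lemma 5 there is a stable planar system for which $A_2^{-1}(j\omega I-A_1)$ has an eigenvalue in $\mathcal Z$. Both properties persist under small perturbations of $(A_1,A_2)$. By Lemma 3, none of these systems is certified at any level. ∎

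**Remark 1.** Part 2 refutes (5) alone, so a sharper positivity test in place of (4) cannot help. Neither can the customary extra term $\int(\tau+1)\dot x^\top(t+\tau)Z\dot x(t+\tau)d\tau$ with $Z\succeq0$, if its derivative is bounded by (3) with the same $V$. On the vector of Lemma 3 it contributes $\omega^2(1-\|\Pi f\|^2)x_0^*Zx_0\ge0$.

**Remark 2.** In [6, Remark 12], poor conditioning of $\mathsf F$ is handled by rescaling the entries of $\boldsymbol m$. After any such rescaling, the condition number of $\mathsf F_N$ is at least $(\mathsf F_N)_{ii}\|m_i\|^2$. By (e), it therefore tends to infinity in every exact hierarchy. Only a nondiagonal change of basis, such as orthonormalization, can keep it bounded.

### 3.1. The conservatism of a single space

We now restrict attention to (9) and regard $1/E$ as a stability margin. For $L>0$, define

$$
E_V(L)=\inf\big\{E:\ \text{(9) is stable},\ \|A_1\|+\|A_2\|\le L,\ V\text{ does not certify (9)}\big\},
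$$

where $n$ is arbitrary. Thus $1/E_V(L)$ is the supremum of the margins that $V$ fails to detect. With distances taken in $H^1$, put

$$
\varepsilon_V(\Omega)=\max_{|\omega|\le\Omega}\operatorname{dist}(e_{j\omega},V),\qquad
\hat\varepsilon_V(\Omega)=\varepsilon_V(\Omega)+\max_{|\omega|\le\Omega}\operatorname{dist}\big((\tau+1)e_{j\omega},V\big).
$$

Both are positive for $\Omega>0$, because $V$ is finite-dimensional.

**Lemma 6.** *For $0<\Omega<\Omega_2$ there is $C$, independent of $V$, such that*
$$\hat\varepsilon_V(\Omega)\le C\varepsilon_V(\Omega_2)\log\big(e+1/\varepsilon_V(\Omega_2)\big).$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Let $0<\Omega_1<L<\Omega_2$. There are $c,C>0$, depending only on these three numbers, such that every admissible $V$ containing the constants satisfies*

$$
\frac{c}{\varepsilon_V(\Omega_2)^2\log\big(e+1/\varepsilon_V(\Omega_2)\big)}\ \le\ E_V(L)\ \le\ \frac{C}{\varepsilon_V(\Omega_1)^2}.\tag{14}
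$$

*Moreover, $E_V(L)\ge c/\big(\varepsilon_V(\Omega_2)\hat\varepsilon_V(\Omega_2)\big)$. Neither lower bound requires $1\in V$.*

*Proof.* Part 1 gives the upper bound. For the lower bounds, Part 2 derives a frequency inequality and Part 3 converts it into a certificate.

*Part 1.* By the Hahn–Banach theorem, some $\nu$ of norm one vanishes on $V$ and satisfies $|g_\nu(\omega_0)|=\varepsilon_V(\Omega_1)$ at a point with $|\omega_0|\le\Omega_1$. Also $g_\nu(0)=\nu(1)=0$. The mean value theorem gives $|\omega|\le\Omega_1$ at which the number $p$ of Lemma 4 satisfies $|p|\ge\varepsilon_V(\Omega_1)^2/(2\Omega_1)$.

Apply Lemmas 4, 5 and 3 with $\alpha=\frac12\min(1,L-\Omega_1)$. They give a stable, uncertified planar system with $\|A_1\|+\|A_2\|\le L$ and

$$
E\le\frac{16\,\Omega_1(2+\Omega_1)^2}{\alpha\,\varepsilon_V(\Omega_1)^2}.
$$

*Part 2.* Put $\Omega=(L+\Omega_2)/2$, $\varepsilon=\varepsilon_V(\Omega)$ and $\hat\varepsilon=\hat\varepsilon_V(\Omega)$. We show that a stable system with $\|A_1\|+\|A_2\|\le L$ is certified whenever

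$$
E\,\varepsilon\,\hat\varepsilon\le c_0,\tag{15}
$$

for a sufficiently small $c_0>0$. Together with Lemma 6, this proves both lower bounds. The constants $c_0,c_1,C$ depend only on $L$ and $\Omega$, and $C$ may change between occurrences.

Let $R(\omega)=\|\Delta(j\omega)^{-1}\|$. The smallest singular value $1/R(\omega)$ is at most $|\omega|+L$ and is $(1+L)$-Lipschitz in $\omega$. Inserting each fact into (12) gives

$$
E\ge\frac1{\pi L},\qquad R(\omega)\le\pi(1+L)E.\tag{16}
$$

In particular, (15) implies $\varepsilon^2\le\pi Lc_0$. Set $\sigma=\frac14(1-L^2/\Omega^2)$ and

$$
\mathcal Q(\chi)=|x_1|^2-|x_0|^2+\sigma(\|f\|^2-|x_0|^2).
$$

Let $\chi\neq0$ satisfy $\mathbf A\chi=j\omega\eta$.

If $|\omega|\ge\Omega$, then (7) gives $|x_0|\le\frac{\|A_2\|}{\Omega-\|A_1\|}|x_1|\le\frac L\Omega|x_1|$. Therefore

$$
\mathcal Q(\chi)\ge3\sigma|x_1|^2+\sigma\|f\|^2>2\sigma|x_1|^2.\tag{17}
$$

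If $|\omega|\le\Omega$, put $h=f-(\Pi e_{j\omega})x_0$ and $d=x_1-e^{-j\omega}x_0$. By (8), the map $\varphi\mapsto\int(\mathcal D_\omega\varphi)h+\varphi(-1)d$ vanishes on $V$. Its value at $\varphi$ thus has norm at most $C(\|h\|+|d|)\operatorname{dist}(\varphi,V)$. Take $\varphi=e_{-j\omega}$ and then $\varphi=(\tau+1)e_{-j\omega}$. Since $\varepsilon$ is small, we obtain

$$
|d|\le C\varepsilon\|h\|,\qquad\Big|\int e_{-j\omega}h\Big|\le C\hat\varepsilon\|h\|.
$$

Equation (7) reads $\Delta(j\omega)x_0=A_2d$. As $R(\omega)\ge1/(\Omega+L)$, it follows that

$$
|x_0|+|x_1|\le CR(\omega)\varepsilon\|h\|.\tag{18}
$$

In particular $h\ne0$, since otherwise $\chi=0$. Using $\|\Pi e_{j\omega}\|^2\ge1-\varepsilon^2$ and $h\in V^n$, we get

$$
\begin{aligned}
\mathcal Q(\chi)&\ge\sigma\|h\|^2-2|x_0||d|-2\sigma|x_0|\Big|\int e_{-j\omega}h\Big|-\sigma\varepsilon^2|x_0|^2\\
&\ge\big(\sigma-CR(\omega)\varepsilon\hat\varepsilon-CR(\omega)^2\varepsilon^4\big)\|h\|^2\ \ge\ \tfrac\sigma2\|h\|^2 .
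\end{aligned}
$$

The last step uses (15) and (16) with $c_0$ small. By (18) there is $c_1>0$, unaffected by decreasing $c_0$, such that

$$
\mathcal Q(\chi)>\frac{c_1}{R(\omega)^2\varepsilon^2}|x_1|^2.\tag{19}
$$

Define $W(\omega)=c_1/(R(\omega)^2\varepsilon^2)$ for $|\omega|\le\Omega$, and $W(\omega)=2\sigma$ otherwise. We claim that for some $k>0$, which may depend on the system and on $V$,

$$
\mathcal Q(\chi)-\tfrac1k|\chi|^2+k|j\omega\eta-\mathbf A\chi|^2\ge W(\omega)|x_1|^2\qquad\text{for all }\omega,\chi.\tag{20}
$$

Otherwise there are unit vectors $\chi_k$ and frequencies $\omega_k$ violating (20) with $k\to\infty$. Since $W$ is bounded, $j\omega_k\eta_k-\mathbf A\chi_k\to0$. Pass to a convergent subsequence lying in one of the two frequency ranges. A finite limit frequency contradicts (17) or (19). An infinite one gives $\eta=0$, $|x_1|=1$ and $1=\mathcal Q\le2\sigma$, which is false. This proves (20).

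*Part 3.* We use a penalized form of the required supply [13]. For real $\eta^0=(x^0,f^0)$, let

$$
\mathsf p(\eta^0)=\inf\int_{-\infty}^0\ell(t)\,dt,\qquad\ell=\mathcal Q(\chi)-\tfrac1k|\chi|^2+k|\dot\eta-\mathbf A\chi|^2 .
$$

The infimum is over all real $\eta\in H^1(-\infty,0)$ with $\eta(0)=\eta^0$ and all real $x_1\in L^2(-\infty,0)$. We claim that

$$
\mathsf p(\eta^0)\ge-\|f^0\|^2.\tag{21}
$$

Continue any such path to $t>0$ by the solution of (9) with initial value $x^0$ and history $f^0$. That is, set $x_0=x(t)$, $x_1=x(t-1)$ and $f=\Pi x(t+\cdot)$. Then $\eta\in H^1(\mathbb R)$, and $\dot\eta=\mathbf A\chi$ for $t>0$. Hence

$$
\int_0^\infty\ell\,dt\le\|f^0\|^2+\sigma\int(\tau+1)|f^0|^2\le(1+\sigma)\|f^0\|^2.\tag{22}
$$

Split $x_1=x^{\rm lo}+x^{\rm hi}$ according to the two frequency ranges. Let $I_{\rm lo}$ and $I_{\rm hi}$ be the corresponding parts of $\frac1{2\pi}\int_{\mathbb R}W|\hat x_1|^2d\omega$, where $\hat x_1$ is the Fourier transform. Parseval's identity and (20) give

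$$
\int_{\mathbb R}\ell\,dt\ge I_{\rm lo}+I_{\rm hi}.\tag{23}
$$

By Cauchy–Schwarz and (12),

$$
\sup_t|x^{\rm lo}(t)|^2\le\frac{I_{\rm lo}}{2\pi}\int_{-\Omega}^{\Omega}\frac{d\omega}{W(\omega)}\le\frac{\varepsilon^2E}{c_1}I_{\rm lo}.
$$

Also $\int_{\mathbb R}|x^{\rm hi}|^2dt=I_{\rm hi}/(2\sigma)$. Since $x_1(t)=f^0(t-1)$ on $(0,1)$,

$$
\sigma\|f^0\|^2\le\frac{2\sigma\varepsilon^2E}{c_1}I_{\rm lo}+I_{\rm hi}\le I_{\rm lo}+I_{\rm hi},
$$

provided that $2\sigma c_0\le c_1$. Subtracting (22) from (23) proves (21).

Thus $\mathsf p$ is a finite infimum of a quadratic form over the fibres of a surjective linear map. It is therefore itself a quadratic form, $\mathsf p(\eta)=\eta^\top\mathbf P\eta$. Concatenating paths shows that

$$
\mathsf p(\eta(t))-\mathsf p(\eta(0))\le\int_0^t\big(\mathcal Q(\chi)-\tfrac1k|\chi|^2\big)
$$

along every solution of $\dot\eta=\mathbf A\chi$ with constant $x_1$. Differentiation at $t=0$ gives (5) with $S=I$ and $U=\sigma I$. Inequality (21) is the nonstrict form of the first condition in (4). Adding a small positive multiple of $I$ to $\mathbf P$ completes the proof. ∎

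## 4. Examples

The conclusions of this section are analytic and use no numerical solver.

### 4.1. Exact and inexact families

*Polynomial and gamma kernels.* A hierarchy with an exponent of infinite multiplicity satisfies (c). This extends the convergence result of [3], without the rank factorization of $A_2$ used there, to these distributed kernels and to dissipativity.

*Real exponents.* Let the $\lambda_k$ be distinct, real and simple. The Müntz theorem away from the origin [2, 4] states that the $e_{\lambda_k}$ span a dense subspace of $C[-1,0]$ if and only if $\sum_{\lambda_k\ne0}1/|\lambda_k|=\infty$. If the sum diverges, it still does so after one term is deleted, so (d) holds. If it converges, (c) fails. The hierarchy is therefore exact precisely when the sum diverges. For instance, $\lambda_k=k$ gives an exact hierarchy and $\lambda_k=k^2$ does not.

*Harmonics.* Let $V_N=\operatorname{span}\{e^{2\pi jk\tau/T}:|k|\le N\}$. If $T>1$, every element of $H^1$ has a $T$-periodic $H^1$ extension, so (c) holds. If $T\le1$, the functional $\varphi\mapsto\varphi(0)-\varphi(-T)$ annihilates $V_\infty$. The hierarchy is exact if and only if $T>1$.

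At $T=1$, where (3) tends to Parseval's identity, the failure can be seen directly. Put $x_1=x_0$, $\xi=0$ and $w=0$ in (5). Since $M(0)=M(-1)$, this gives $\mathbf{Sy}(P(A_1+A_2))\prec0$, where $P\succ0$ is the leading block of $\mathbf P$. Hence every level requires $A_1+A_2$ to be Hurwitz, and no level certifies

$$
\dot x(t)=-\int x(t+\tau)\,d\tau .
$$

This equation is stable. Indeed, a characteristic root with $\operatorname{Re}s\ge0$ would satisfy $|s|\le1$, and then $\operatorname{Re}s=-\int e^{\tau\operatorname{Re}s}\cos(\tau\operatorname{Im}s)\,d\tau<0$.

*Riesz bases.* The failure does not depend on periodicity. Every Riesz basis is minimal, so no hierarchy generated by a Riesz basis of exponentials is exact. By Kadec's theorem [14], this includes all real frequencies with $\omega_{-k}=-\omega_k$ and $\sup_k|\omega_k-2\pi k|<\pi/2$. On the other hand, adding one new real exponential to any $L^2$-complete family destroys minimality and makes the hierarchy exact.

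### 4.2. Sharp rates for the repaired Fourier hierarchy

For $N,q\ge1$, let

$$
V_{N,q}=\operatorname{span}\big(\{\tau,\dots,\tau^q\}\cup\{e^{2\pi jk\tau}:|k|\le N\}\big).
$$

We show that, with constants depending only on $q$ and $L$,

$$
E_{V_{N,q}}(L)\asymp N^{2q-1}.\tag{24}
$$

By Theorem 2, it suffices to prove $\hat\varepsilon(\Omega)=O(N^{1/2-q})$ and $\varepsilon(\Omega)\ge cN^{1/2-q}$ for each fixed $\Omega>0$.

For the first bound we use the Krylov–Lanczos correction. From $e_{j\omega}$ or $(\tau+1)e_{j\omega}$, subtract a polynomial of degree at most $q$ so that the derivatives of orders $0,\dots,q-1$ agree at the two endpoints. The remainder has Fourier coefficients $O(|k|^{-q-1})$, uniformly for $|\omega|\le\Omega$. Truncating its series at $N$ leaves an $H^1$ error $O(N^{1/2-q})$.

For the second bound, take $\omega=\min(\Omega,1)$ and $v\in V_{N,q}$. For $k>N$, the $k$th Fourier coefficient of $(e_{j\omega}-v)'$ is

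$$
r_k=\omega(1-e^{-j\omega})\,\psi(1/k)-P_v(1/k),\qquad\psi(y)=\frac y{\omega y-2\pi},
$$

where $P_v$ is a polynomial of degree less than $q$. Take the $q$th divided difference at the nodes $1/(ik)$, $1\le i\le q+1$. It annihilates $P_v$, and its weights are $O(k^q)$. Since $|\psi^{(q)}|$ is bounded below on $[0,1]$, we obtain $\max_i|r_{ik}|\ge ck^{-q}$. Now sum the squares over $N<k\le2N$. Each index occurs at most $q+1$ times, so $\|e_{j\omega}-v\|_{H^1}^2\ge cN^{1-2q}$. This proves (24).

## 5. Conclusion

For systems with one delay channel, the hierarchy of [6] is exact precisely when its generators span a dense subspace of $H^1$, or equivalently are redundant in $L^2$. Asymptotic tightness of the integral inequality is not enough, but it falls short by at most one function. For one discrete delay, bounded coefficients and spaces containing the constants, (14) bounds the conservatism on both sides through squared $H^1$ errors. We have not determined whether the logarithm in (14) is necessary, and we have not treated several delay channels.

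## Appendix A. Proof of Lemma 2

This is the classical division argument for exponential systems; compare [10, 14]. A family is minimal exactly when each coordinate functional on its span is $L^2$-continuous. We may therefore use the complex functions $\tau^ke_\lambda$ in place of the real generators.

Suppose that $\nu\ne0$ is bounded on $H^1$ and vanishes on $V_\infty$. Then $G(s)=\nu(e_s)$ is a nonzero entire function, and $G^{(k)}(s)=\nu(\tau^ke_s)$. Each exponent $\lambda$ is a zero of $G$ of some finite order $l\ge\rho_\lambda$.

The operator $(T_\lambda\varphi)(\tau)=\int_0^\tau e^{\lambda(\tau-\theta)}\varphi(\theta)d\theta$ is bounded from $L^2$ to $H^1$, and $T_\lambda e_s=(e_s-e_\lambda)/(s-\lambda)$. By induction, the $L^2$-continuous functionals $\nu_i=\nu\circ T_\lambda^i$ satisfy

$$
\nu_i(e_s)=\frac{G(s)}{(s-\lambda)^i},\qquad1\le i\le l .
$$

They vanish on all generators with exponent different from $\lambda$. For $i=l,\dots,l-\rho_\lambda+1$, the right side has order exactly $0,\dots,\rho_\lambda-1$ at $\lambda$. The values of these functionals on $\tau^ke_\lambda$, $k<\rho_\lambda$, therefore form a nonsingular triangular matrix. Suitable combinations are the coordinate functionals, so the family is minimal.

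Conversely, suppose that the family is minimal, and fix an exponent $\lambda$. Its multiplicity is finite, because the functions $\tau^ke_\lambda$ with $k\ge1$ are complete in $L^2$. Extend the coordinate functional of $\tau^{\rho_\lambda-1}e_\lambda$ to a bounded functional $\psi$ on $L^2$. Then $\nu(\varphi)=\psi(\varphi'-\lambda\varphi)$ is bounded on $H^1$ and vanishes on $V_\infty$. It is nonzero, because $\varphi\mapsto\varphi'-\lambda\varphi$ maps $H^1$ onto $L^2$. Hence $V_\infty$ is not dense in $H^1$. ∎

## Appendix B. Proof of Lemma 6

Put $\varepsilon=\varepsilon_V(\Omega_2)$. Let $\nu$ have norm at most one and vanish on $V$. Then $|g_\nu|\le\varepsilon$ on $[-\Omega_2,\Omega_2]$, and $|g_\nu|\le C$ on the complex disc of radius $2\Omega_2$.

Let $T$ be the Taylor polynomial of $g_\nu$ at zero of degree $k=\lceil\log_2(e+1/\varepsilon)\rceil$. On the disc of radius $\Omega_2$ we have $|g_\nu-T|\le C2^{-k}\le C\varepsilon$. Hence $|T|\le C\varepsilon$ on $[-\Omega_2,\Omega_2]$. For real $|\omega|\le\Omega$, Bernstein's inequality for $T$ and Cauchy's estimate for $g_\nu-T$ give

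$$
\big|\nu\big((\tau+1)e_{-j\omega}\big)\big|=|g_\nu'(\omega)|\le\frac{Ck\varepsilon}{\sqrt{\Omega_2^2-\Omega^2}}+\frac{C\varepsilon}{\Omega_2-\Omega}.
$$

The supremum of the left side over $\nu$ is $\operatorname{dist}((\tau+1)e_{-j\omega},V)$. Since also $\varepsilon_V(\Omega)\le\varepsilon$, the lemma follows. ∎
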